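# Testing for the Existence of a Reward: Contextual Generalized Thurstone Models with Unknown Link and Unknown Latent Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward modeling assumes that item $y$ is preferred to item $x$ with probability $F(f(y)-f(x))$, for some latent function $f$ and monotone link $F$. Existing minimax tests fix $F$, and either restrict $f$ to a finite-dimensional class or use more comparisons than there are items. We test whether *any* link and *any* latent function explain the preferences of an entire population, against all alternatives at root mean square distance $\epsilon$. With no assumptions, we prove that $\epsilon^{-4+o(1)}$ comparisons are necessary and sufficient when the comparison graph is fixed in advance. The test solves one linear program. When the link is bi-Lipschitz and the scores have a bounded, roughly unimodal density, we prove that $\tilde\Theta(\epsilon^{-2})$ adaptively chosen comparisons are necessary and sufficient. Up to logarithms, this is the cost of estimating a single comparison probability. Two further lower bounds show that this rate is lost if either adaptivity or regularity is dropped. None of the bounds depends on the number of items or the dimension of the contexts.

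## 1 Introduction

Preference learning, including reinforcement learning from human feedback, usually starts from a *contextual generalized Thurstone* (CGT) model. Each item has a scalar reward determined by its context, and a link function turns differences of rewards into choice probabilities. The logistic link gives the Bradley-Terry-Luce (BTL) model, and the Gaussian link gives Thurstone's model.

Lee, Makur, Singh, and Xu [1] developed a goodness-of-fit test for a CGT model with a given link and a given finite basis for the latent function. As their experiments illustrate, a rejection can have several causes. The basis may be too small, the contexts may omit something relevant, the link may be wrong, or there may be no generalized Thurstone representation at all. The first three call for a better reward model. The last says that no such model will fit, so it is the one that bears on the justification of reward modeling.

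Isolating this last possibility is an old problem. Davidson and Marschak [2] ran experiments on it, and Debreu [3] showed that a condition on quadruples of items characterizes the model when the items form a suitable continuum. Without that hypothesis, Scott and Suppes [4] showed that no condition on a bounded number of items suffices. These results concern exact probabilities and do not say how much data a test needs.

In this work, **we determine the number of comparisons needed to test whether a population has any CGT representation**, both for fixed designs with no assumptions and for adaptive designs under regularity. Our tests draw items from the population and ask for comparisons among them. Some control over the design is unavoidable, since an unrestricted latent function can fit any probabilities on a perfect matching.

**1.1 Contributions.** The table gives the number of comparisons needed at separation $\epsilon$. In every cell, the alternative is an arbitrary preference structure that is $\epsilon$-far from all CGT models.

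| Null hypothesis | Fixed design | Adaptive design |
|---|---|---|
| All CGT models | $\epsilon^{-4+o(1)}$ (Theorems 2, 3) | $\Omega(\epsilon^{-52/25})$ (Proposition 4) |
| Regular CGT models | $\Omega(\epsilon^{-5/2})$ (Proposition 7) | $\tilde\Theta(\epsilon^{-2})$ (Theorem 6, Proposition 7) |

The diagonal exponents are sharp. The other two entries are only lower bounds, and they show that the exponent 2 needs both regularity and adaptivity.

Section 3 treats the unrestricted model. Its main ingredient is Theorem 1, which shows that a link fitting a suitably measured random sample also fits the whole population. Section 4 treats regular models. There, Theorem 5 estimates individual scores at the parametric rate without knowing the link, and Theorem 6 turns this into a test.

**1.2 Related literature.** The closest statistical results are the minimax tests of [1] and of Makur and Singh [5], [6]. All of them fix the link. On a complete graph with $n$ items, their thresholds correspond to order $n/\epsilon^2$ comparisons. Other tests of fit for choice models appear in [7], [8]. Georgakopoulos and Tyros [9] proved that the BTL condition is testable from a number of exact probabilities that does not depend on $n$. Estimation with an unknown link is studied in [10]–[12], and estimation under the weaker assumption of stochastic transitivity in [13]. We know of no earlier minimax rate for testing the union of all generalized Thurstone models.

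We borrow several ideas. Finite representability was expressed through linear inequalities by Scott [14], and bisection is a classical method of constructing scales [15]. The passage from samples to populations is in the spirit of dense property testing [16], whose general bounds are far from polynomial. The adaptive test combines multiscale sampling [17], local filters for monotone and Lipschitz functions [18], [19], and testing by local simulation of a learner [20]. Our lower bounds use the long cancellation cycles behind [4], the layered digraphs of Bender and Ron [21] in an adjacency-matrix setting as in [22], and Ingster's random perturbations [23].

**1.3 Notation.** We write $[n]=\{1,\dots,n\}$ and $h_j=2^{-j}$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(1/\epsilon)$. Constants $c,C>0$ may change from line to line. They are absolute in Section 3 and may depend on the regularity parameter $\kappa$ in Section 4. Throughout, $\epsilon$ is sufficiently small.

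## 2 Problem formulation

Items are identified with their contexts, which lie in an uncountable standard Borel space $\mathcal X$, such as $[0,1]^p$. The *population* is an unknown distribution $\mu$ on $\mathcal X$, possibly with finite support. An example is the distribution of a language model's responses to a prompt.

A *preference kernel* is a measurable $P:\mathcal X^2\to[0,1]$ with $P(x,y)+P(y,x)=1$. A comparison of $x$ and $y$ selects $y$ with probability $P(x,y)$, independently of all other comparisons.

A *link* is a nondecreasing $F:\mathbb R\to[0,1]$ with $F(t)+F(-t)=1$. Let $\mathcal M$ be the class of pairs $(\mu,P)$ such that $P(x,y)=F(f(y)-f(x))$ for some link $F$ and measurable $f$. For independent $X,Y\sim\mu$, define

$$\operatorname{dist}(P,F)^2\triangleq\inf_f\mathbb E\big[P(X,Y)-F(f(Y)-f(X))\big]^2,\qquad \operatorname{dist}(P)\triangleq\inf_F\operatorname{dist}(P,F).$$

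When $\mu$ is uniform on $n$ items, this is the normalized Frobenius metric of [1] on the complete graph, up to a factor $\sqrt{1-1/n}$.

For a class $\mathcal P\subseteq\mathcal M$, we consider the following hypotheses.

- Null hypothesis ($H_0$): $(\mu,P)\in\mathcal P$.
- Alternative hypothesis ($H_1(\epsilon)$): $\operatorname{dist}(P)\ge\epsilon$.

A test observes independent items from $\mu$ and makes at most $N$ comparisons among them. In a *fixed design*, the comparison graph and its edge multiplicities are chosen before the items are drawn. In an *adaptive design*, each action may depend on everything seen so far. The risk is the sum of the worst-case Type I and Type II error probabilities. We write $N_{\rm fix}(\mathcal P,\epsilon)$ and $N_{\rm ad}(\mathcal P,\epsilon)$ for the least $N$ that permits risk at most $1/2$.

## 3 Unrestricted model

**3.1 Preliminaries.** A large violation on a few pairs can be found only by examining many items. A small violation on many pairs can be found only by precise measurements. The following design does both.

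Fix $J\ge2$, and set $n_j\triangleq2^{2J-j}$ and $K\triangleq80J$. A *panel* consists of independent items $z_a\sim\mu$, of which $Kn_j$ are assigned to *level* $j$, for each $j\in[J]$. Let $j(a,b)$ be the smaller of the levels of $a$ and $b$. A *fit* of the panel is a link $F$ and a score vector $w$ such that

$$|P(z_a,z_b)-F(w_b-w_a)|\le h_{j(a,b)}\qquad\text{for all }a,b.\tag{1}$$

Higher levels thus have fewer items and tighter tolerances. Since $n_j^2h_j^{-2}=16^J$, every level costs about the same to measure.

**3.2 Estimation results.** The first theorem holds for every kernel $P$.

**Theorem 1 (Extension from a panel to the population).** *Suppose that the panel has a fit with probability at least $1/10$. Then, with probability at least $0.95$, every fit $(F,w)$ satisfies*

$$\operatorname{dist}(P,F)\le CJ^32^{-J}.$$

*In particular, $\operatorname{dist}(P)\le CJ^32^{-J}$.*

Theorem 1 is proved in Appendix B. The difficulty is that a fit has one parameter per item and is tightly constrained only on the highest levels. The proof attaches several panel items to each new item as proxies. Each level then suggests an interval for the new item's score. The proxies are chosen so that all these intervals intersect, which gives one score that works at every level.

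**3.3 Testing results.** The test compares each pair in the panel $\lceil CJ4^{j(a,b)}\rceil$ times. It places an interval $[\ell_{ab},u_{ab}]$ of radius $h_{j(a,b)}/2$ around the empirical frequency, intersected with $[0,1]$, and sets $\ell_{aa}=u_{aa}=1/2$. It accepts exactly when the following linear program is feasible:

$$w_b-w_a\ge w_d-w_c+1\qquad\text{whenever }\ell_{ab}>u_{cd}.\tag{2}$$

**Theorem 2 (Upper bound for fixed designs).** *For a suitable $J$, this test runs in time polynomial in $1/\epsilon$ and shows that*

$$N_{\rm fix}(\mathcal M,\epsilon)\le C\epsilon^{-4}\log^{16}(1/\epsilon).$$

*Under $H_0$, with probability at least $0.9$, it also produces a link $\hat F$ with $\operatorname{dist}(P,\hat F)\le\epsilon$.*

Theorem 2 is proved in Appendix C. No comparison graph improves its exponent.

**Theorem 3 (Minimax lower bound for fixed designs).** *We have*

$$N_{\rm fix}(\mathcal M,\epsilon)\ge\epsilon^{-4}\exp\big(-C\sqrt{\log(1/\epsilon)}\big).$$

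*This remains true if every comparison reveals its exact probability.*

Theorem 3 is proved in Appendix D. In the language of [1], the critical threshold of the best fixed design with $N$ comparisons is $N^{-1/4+o(1)}$. The proof uses one known link, so testing the entire family has the same exponent as testing its hardest single member.

Even adaptivity does not give the parametric rate for $\mathcal M$.

**Proposition 4 (Lower bound for adaptive designs).** *We have $N_{\rm ad}(\mathcal M,\epsilon)\ge c\,\epsilon^{-52/25}$.*

Proposition 4 is proved in Appendix E by encoding a digraph in a kernel that is a CGT model exactly when the digraph is acyclic, provided the digraph has no two-way arcs.

## 4 Regular model

**4.1 Assumptions.** Fix a known $\kappa\ge8$. Let $\mathcal R_\kappa\subseteq\mathcal M$ consist of the models that have a representation with $f:\mathcal X\to[0,1]$ satisfying the following conditions.

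**Assumption 1 (Bi-Lipschitz link).** *For $-1\le s\le t\le1$, we have $(t-s)/\kappa\le F(t)-F(s)\le\kappa(t-s)$.*

**Assumption 2 (No deep valleys).** *The score $f(X)$ has a density $\rho\le\kappa$, and $\rho(t)\ge\min\{\rho(s),\rho(u)\}/\kappa$ whenever $s\le t\le u$.*

After rescaling, Assumption 1 follows from the Lipschitz and strong log-concavity conditions in [1]. Assumption 2 plays the role of Debreu's continuum hypothesis. It holds for every bounded unimodal density, and hence for linear scores of contexts that are uniform on a convex body. Neither assumption restricts how $f$ varies with the context, and neither is imposed on the alternative.

**4.2 Main results.** Under Assumption 1, $P(a,z)=P(z,b)$ holds exactly when $f(z)$ is the midpoint of $f(a)$ and $f(b)$. Midpoints can therefore be recognized without knowing $F$, and Assumption 2 makes them cheap to find.

**Theorem 5 (Score estimation with an unknown link).** *Let $(\mu,P)\in\mathcal R_\kappa$, $h\in(0,1/2]$, and $X_1,\dots,X_n\sim\mu$. There is an adaptive procedure using $O(nh^{-2}\log^3(1/h)\log(n/h))$ comparisons that, with probability at least $0.9$, estimates every $f^*(X_i)$ to within $h$. Here $f^*$ is a common affine transform of $f$ with slope between $1$ and $400\kappa$.*

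Theorem 5 is proved in Appendix F. Some normalization is needed because the scale of $f$ can be absorbed into $F$.

**Theorem 6 (Upper bound for adaptive designs).** *There is a polynomial-time test showing that*

$$N_{\rm ad}(\mathcal R_\kappa,\epsilon)\le C\epsilon^{-2}\log^7(1/\epsilon).$$

Theorem 6 is proved in Appendix G. Estimating a Lipschitz link to accuracy $\epsilon$ takes order $\epsilon^{-3}$ observations even when the scores are known, so the test cannot afford to fit the model. It instead defines a random CGT model implicitly, in such a way that any one prediction is cheap to compute, and checks a few of those predictions.

**Proposition 7 (Minimax lower bounds for regular models).** *We have $N_{\rm ad}(\mathcal R_\kappa,\epsilon)\ge c\,\epsilon^{-2}$ and $N_{\rm fix}(\mathcal R_\kappa,\epsilon)\ge c\,\epsilon^{-5/2}$.*

Proposition 7 is proved in Appendix H.

## 5 Discussion

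Whether a population admits a CGT model can be decided without choosing a link, a feature map, or a function class. Two exponents remain open: that of $N_{\rm ad}(\mathcal M,\epsilon)$ lies in $[52/25,4]$, and that of $N_{\rm fix}(\mathcal R_\kappa,\epsilon)$ lies in $[5/2,4]$. The tests require that any two sampled items can be compared repeatedly. We have not optimized constants or logarithmic factors, and we report no experiments.

## A Technical Lemmata

**Lemma 8 (Eliminating the link).** *Consider finitely many items and intervals $[\ell_{ab},u_{ab}]\subseteq[0,1]$ with $\ell_{ba}=1-u_{ab}$. There exist a link $F$ and scores $w$ with $F(w_b-w_a)\in[\ell_{ab},u_{ab}]$ for all $a,b$ if and only if (2) is feasible.*

*Proof.* Given $(F,w)$, the inequality $\ell_{ab}>u_{cd}$ forces $w_b-w_a>w_d-w_c$. Rescaling $w$ gives (2).

Conversely, given a solution of (2), let $F_0(t)=\max(\{0\}\cup\{\ell_{ab}:w_b-w_a\le t\})$. Then $F_0$ is nondecreasing, and (2) gives $F_0(w_d-w_c)\in[\ell_{cd},u_{cd}]$. The link $F(t)=(F_0(t)+1-F_0(-t))/2$ has the same property. □

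**Lemma 9 (Randomized scores do not help).** *Let $F$ be a link, and let $\hat f$ be a randomized score function evaluated with independent randomness at $X$ and $Y$. Then*

$$\operatorname{dist}(P,F)^2\le\mathbb E\big[P(X,Y)-F(\hat f(Y)-\hat f(X))\big]^2.$$

*Proof.* Fix $\delta>0$. Partition $\mathcal X$ into finitely many cells, each a single point or a set of mass at most $\delta$, so that the blockwise average $\bar P$ is within $\delta$ of $P$ in $L^1$. Independently for each cell, draw one value from the law of $\hat f(X)$ given that $X$ is in the cell. Let $f$ take this value on the whole cell.

On off-diagonal blocks, $f$ and $\hat f$ have the same expected squared error against $\bar P$. The diagonal blocks contribute at most $\delta$ to the error of $f$, since $P(x,x)=F(0)=1/2$. Replacing $\bar P$ by $P$ changes each error by at most $2\delta$. Now let $\delta\to0$. □

For lower bounds we use Le Cam's method in the following form. Suppose one prior is supported on $H_0$, another gives mass at least $1-\delta$ to $H_1(\epsilon)$, and the resulting laws of the data are within $\tau$ in total variation. Then the risk is at least $1-\delta-\tau$. We specify kernels only on the support of $\mu$, which may be embedded in $\mathcal X$ arbitrarily.

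## B Proof of Theorem 1

Set $\alpha_j\triangleq1/(h_jn_j)=4^{j-J}$, and define

$$d_j(x,z)\triangleq\mu\{y:P(y,x)>P(y,z)+3h_j\}.$$

A small value of $d_j(x,z)$ means that $x$ is no better than $z$ at resolution $h_j$.

**Lemma 10 (Neighbor measures).** *Under the hypothesis of Theorem 1, there are measures $\pi_1,\dots,\pi_J$ on $\mathcal X^2$ with the following properties.*

*(a) $\pi_j$ has a density $k_j\le n_j$ with respect to $\mu\otimes\mu$. Both of its marginals have density at most $1$, and at least $1/40$ outside a set of $\mu$-measure $C/n_j$.*

*(b) For $i\le j$, we have $\int d_i(x,z)\,d\pi_j(x,z)\le CJ\alpha_i$. Also, $P(x,z)\ge1/2-h_j$ for $\pi_j$-almost every $(x,z)$.*

*(c) $\int d_j(z,x)\,d\pi_j(x,z)\le CJ\alpha_j$.*

*Proof.* Keep only $n_j$ items on each level $j$. Let $E$ be the event that this smaller panel has a fit, so $\mathbb P(E)\ge1/10$. On $E$, choose a fit $(F,w)$ and sort each level by increasing $w$. The ordering can be chosen measurably by Lemma 8. Define

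$$\pi_j(S)\triangleq\frac1{n_j}\,\mathbb E\Big[\mathbf 1_E\sum_{(a,b)}\mathbf 1\{(z_a,z_b)\in S\}\Big],$$

where the sum is over pairs on level $j$ in which $b$ immediately follows $a$.

Bounding the sum by the sum over all distinct pairs gives $k_j\le n_j$. Let $r_j(x)=\mathbb P(E\mid z_a=x)$, which is the same for every $a$ on level $j$. Each marginal of $\pi_j$ equals $r_j\mu$ minus a positive measure of mass at most $1/n_j$.

The variables $r_j(z_a)-\mathbb P(E)$ are projections of $\mathbf 1_E$ onto mutually orthogonal subspaces, so $n_j\operatorname{Var}(r_j)\le1$. Hence $r_j\ge1/20$ outside a set of measure $400/n_j$. The subtracted measure has density at most $1/40$ outside a set of measure $40/n_j$. This proves (a).

Let $\hat d_i(a,b)$ be the empirical version of $d_i(z_a,z_b)$, computed from the items on level $i$ other than $a$ and $b$. By the Chernoff bound and a union bound, with probability at least $1-4^{-J}$,

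$$d_i(z_a,z_b)\le2\hat d_i(a,b)+CJ/n_i\qquad\text{for all }i\text{ and all }a\ne b.\tag{3}$$

Let $b$ immediately follow $a$ on level $j$, and let $c$ be on level $i\le j$. By (1),

$$P(z_c,z_a)\le F(w_a-w_c)+h_i\le F(w_b-w_c)+h_i\le P(z_c,z_b)+2h_i.$$

Thus $\hat d_i(a,b)=0$. Also, $P(z_a,z_b)\ge F(0)-h_j$. With (3), this proves (b).

Now let $c$ be on level $j$. It is counted in $\hat d_j(b,a)$ only if $F(w_b-w_c)-F(w_a-w_c)>h_j$. For fixed $c$, these increments are nonnegative and sum to at most $1$ over consecutive pairs. Hence $\sum_{(a,b)}\hat d_j(b,a)\le2/h_j$, and (3) gives (c). □

*Proof of Theorem 1.* The measures $\pi_j$ are deterministic. We now work with the full panel.

**Step 1: Proxies.** Given $x$, declare each panel item $a$ on level $l$ an *upper proxy* of $x$ with probability $k_l(x,z_a)/n_l$, and a *lower proxy* with probability $k_l(z_a,x)/n_l$. All these coins are independent, and fresh coins are used for $X$ and $Y$.

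Call level $j$ *active* for $x$ if it contains proxies of both kinds. By Lemma 10(a),

$$\mathbb P(j\text{ is not active for }X)\le C/n_j+2e^{-K/40}\le C\alpha_j.\tag{4}$$

Define

$$\begin{aligned}\mathcal A_j(x)&=\{\text{lower proxies on level }j\}\cup\{\text{upper proxies on levels}\ge j\},\\ \mathcal B_j(x)&=\{\text{upper proxies on level }j\}\cup\{\text{lower proxies on levels}\ge j\}.\end{aligned}$$

If $i$ and $j$ are both active, then $\mathcal A_i(x)$ meets $\mathcal B_j(x)$. They share an upper proxy on level $j$ when $i\le j$, and a lower proxy on level $i$ when $i\ge j$.

Given any fit $(F,w)$, let $\hat f(x)$ be the maximum over active $i$ of $\min_{a\in\mathcal A_i(x)}w_a$, or $0$ if no level is active. The intersection property gives

$$\min_{a\in\mathcal A_j(x)}w_a\le\hat f(x)\le\max_{a\in\mathcal B_j(x)}w_a\qquad\text{for every active }j.\tag{5}$$

**Step 2: Bad pairs are rare.** Fix $j$. Call $(a,b)\in\mathcal B_j(X)\times\mathcal A_j(Y)$ *bad* if $P(X,Y)>P(z_a,z_b)+6h_j$.

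Let $\nu=\pi_j^{\mathsf T}+\sum_{l\ge j}\pi_l$, where $\mathsf T$ swaps the coordinates. By Lemma 10, the marginals of $\nu$ are at most $(J+1)\mu$, and

$$\int d_j\,d\nu\le CJ^2\alpha_j.$$

We count bad pairs in three cases.

*The case $a\ne b$.* By independence, the expected counting measure of $((z_a,X),(Y,z_b))$ over such proxy pairs is at most $K^2\,\nu\otimes\nu$. A bad pair satisfies

$$P(Y,z_a)>P(Y,X)+3h_j\qquad\text{or}\qquad P(z_a,Y)>P(z_a,z_b)+3h_j.$$

The first inequality confines $Y$ to a set of measure $d_j(z_a,X)$. The second confines $z_a$ to a set of measure $d_j(Y,z_b)$. The expected count is therefore at most $2K^2(J+1)\int d_j\,d\nu\le CJ^5\alpha_j$.

*The case $a=b$ on level $j$.* Given $z_a$, the probability that $a$ is a proxy of both $X$ and $Y$ is at most $(2/n_j)^2$. The expected count is at most $4K/n_j$.

*The case $a=b$ on a level above $j$.* Here $a$ is a lower proxy of $X$, so $P(X,z_a)\le1/2+h_j$ by Lemma 10(b). Badness then implies $P(X,Y)>P(X,z_a)+3h_j$. Keeping only this inequality and the condition $a\in\mathcal A_j(Y)$ bounds the expected count by $K\int d_j\,d\nu$.

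Let $E_j$ be the event that $j$ is inactive for $X$ or $Y$, or that a bad pair exists for $(X,Y)$ or $(Y,X)$. The three cases and (4) give $\mathbb P(E_j)\le CJ^5\alpha_j$. This event does not depend on the fit.

**Step 3: Summing over levels.** Outside $E_j$, (5) provides $a\in\mathcal B_j(X)$ and $b\in\mathcal A_j(Y)$ such that

$$F(\hat f(Y)-\hat f(X))\ge F(w_b-w_a)\ge P(z_a,z_b)-h_j\ge P(X,Y)-7h_j.$$

The middle inequality uses that both proxies are on levels at least $j$. Exchanging $X$ and $Y$ shows that the absolute error is at most $7h_j$.

By considering the first $j$ for which $E_j$ occurs and applying Lemma 9, every fit satisfies

$$\operatorname{dist}(P,F)^2\le49h_J^2+196\sum_{j=1}^Jh_j^2\,\mathbb P(E_j\mid\text{panel}).$$

Since $h_j^2\alpha_j=4^{-J}$, the right side has expectation at most $CJ^64^{-J}$. Markov's inequality proves the first assertion. The second follows because $0.95+0.1>1$. □

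## C Proof of Theorem 2

*Proof.* Choose the least $J\ge2$ for which the bound in Theorem 1 is below $\epsilon$. Then $4^J\le CJ^6/\epsilon^2$. By Hoeffding's inequality, all the intervals contain their true probabilities with probability at least $0.95$.

On this event, (2) is feasible under $H_0$ by Lemma 8. For any $P$, on the same event, a solution of (2) yields a fit in the sense of (1). Under $H_1(\epsilon)$, Theorem 1 shows that a fit exists with probability less than $0.1$. The risk is therefore at most $0.2$. The assertion about $\hat F$ also follows from Theorem 1.

At most $2K^2n_j^2$ pairs have $j(a,b)=j$. The number of comparisons is thus at most

$$\sum_{j=1}^JCK^2n_j^2J4^j\le CJ^416^J\le CJ^{16}\epsilon^{-4}.$$

The program (2) has polynomial size and bounded integer coefficients. □

## D Proof of Theorem 3

*Proof.* Let $F$ be the link equal to $1/2$ on $[0,1]$, to $5/8$ on $(1,\sqrt2]$, and to $3/4$ on $(\sqrt2,\infty)$.

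**A long cycle.** For $r\ge2$, list the $4r$ lattice points on the boundary of $[0,r]^2$ in cyclic order. Give the point $(u,v)$ the score $u+\sqrt2v$. Write $\delta_i$ for the score increment along step $i$, so that $\delta_{i+2r}=-\delta_i$. Since $\sqrt2$ is irrational, a score difference is at a jump of $F$ exactly when the two points are consecutive.

For $s\in\{\pm1\}^{4r}$, define a matrix $A_s$ by applying $F$ to score differences. On step $i$, use the right limit of $F$ at $\delta_i$ if $s_i=1$, and the left limit otherwise. The reversed pair gets the complementary value.

If $s$ is not constant, we can perturb the increments by small amounts that have signs $s_i$ and sum to zero. Hence $A_s$ has a representation with link $F$.

If $s\equiv\pm1$, the entries on steps $i$ and $i+2r$ sum to $1\pm1/8$. Suppose some model, with any link, had error below $1/16$ on every entry. Its increments $\delta_i'$ would make all the sums $\delta'_i+\delta'_{i+2r}$ strictly positive, or all strictly negative. This contradicts $\sum_i\delta'_i=0$.

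**The priors.** Let $\mu$ be uniform on $M$ copies of the cycle, called cells. Within cell $m$, use $A_{s^m}$. Between cells, the item in the later cell wins with probability $3/4$. Draw the $s^m$ independently and uniformly, subject to $\prod_is^m_i=-1$ for the null prior and $\prod_is^m_i=1$ for the alternative prior.

Under the null prior, no $s^m$ is constant. Placing the cells far apart on the score axis gives a model in $\mathcal M$.

Under the alternative prior, each $s^m$ is constant with probability $2^{2-4r}$. If $M2^{-4r}\to\infty$, then with probability tending to one,

$$\operatorname{dist}(P)^2\ge\frac{M2^{-4r}}{256(4rM)^2}=\frac1{2^{4r+12}r^2M}.$$

Take $r=\lceil\sqrt{\log(1/\epsilon)}\rceil$ and $M=\lfloor(2^{4r+12}r^2\epsilon^2)^{-1}\rfloor$.

**Indistinguishability.** Under both priors, every proper subset of the coordinates of $s^m$ is uniform. Given the items, the data therefore have the same law unless all $4r$ steps of some cell are compared.

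In that event, the alternate steps give $2r$ vertex-disjoint edges of the design whose endpoints all lie in one cell. This has probability at most $N^{2r}M^{1-4r}$, which is at most $1/M$ when $N\le M^{2-1/r}$. Finally, $M^{2-1/r}\ge\epsilon^{-4}\exp(-C\sqrt{\log(1/\epsilon)})$. □

## E Proof of Proposition 4

*Proof.* Let $M$ be a large prime and set $\beta=1/(20M^2)$. The integers $s_a=2Ma+(a^2\bmod M)$, for $0\le a<M$, are increasing and less than $2M^2$. Their positive differences are all distinct [24].

**Encoding a digraph.** Let $\mu$ be uniform on the $2M$ items $(a,1)$ and $(a,2)$. Given a digraph with adjacency matrix $A$, set, for $a<b$,

$$\begin{aligned}P((a,1),(b,1))&=\tfrac12+\beta\big(2(s_b-s_a)+A_{ab}\big),\\ P((a,2),(b,2))&=\tfrac12+\beta\big(2(s_b-s_a)+A_{ba}\big).\end{aligned}$$

Set $P((a,1),(b,2))=3/4$ for all $a,b$.

If $A$ is acyclic, choose $\xi_a\in(0,1/4)$ strictly increasing along arcs. Put $f(a,1)=s_a+\xi_a$ and $f(a,2)=s_a-\xi_a+10M^2$. A strictly larger probability then always has a strictly larger score difference. By Lemma 8, the model is in $\mathcal M$.

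Conversely, take any $(F,f)$ and let $\xi_a=f(a,1)-f(a,2)$. Each one-way arc $a\to b$ with $\xi_a\ge\xi_b$ forces a total squared error of at least $\beta^2/2$ on the two corresponding entries.

**The priors.** Let $L=\lfloor M^{1/5}\rfloor$ and $q=50L/M$. Given a binary matrix $D$, draw the $A_{ab}$, $a\ne b$, independently from $\operatorname{Bernoulli}(qD_{ab})$.

For the null prior, draw labels $\lambda_a$ independently and uniformly from $[L]$, and set $D_{ab}=\mathbf 1\{\lambda_b=\lambda_a+1\}$. Then $A$ is acyclic.

For the alternative prior, draw the $D_{ab}$ independently from $\operatorname{Bernoulli}(1/L)$. The number of one-way arcs leaving a fixed set of $\lfloor M/2\rfloor$ vertices is binomial with mean at least $10M$. With probability at least $1-2^Me^{-10M/8}$, every such set has at least $M$ of them. Applying this to the vertices with the largest $\xi_a$ gives $\operatorname{dist}(P)^2\ge\beta^2/(8M)$.

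Choose $M\asymp\epsilon^{-2/5}$ so that this is at least $\epsilon^2$. It remains to show that $N\le c_0M^{26/5}$ comparisons are insufficient, for a small constant $c_0$.

**Removing the noise.** Fix $D$. Each informative comparison depends on one bit $A_e$. Let $Z_e$ be the running likelihood ratio of $A_e=1$ against $A_e=0$. When $Z_e$ first reaches $2$, which we call a *crossing*, we help the test by announcing $A_e$. At that time $Z_e\le3$, and we freeze it.

Compare this with an *ideal experiment*. Before a crossing, comparisons are generated as if $A_e=0$. At a crossing, the value $1$ is announced with probability $qD_eZ_e$. Afterwards, comparisons follow the announced value.

In the ideal experiment, each $Z_e$ is a martingale with increments $O(\beta)$. The expected number of crossings is therefore at most $\sum_e\mathbb E(Z_e-1)^2\le C\beta^2N$.

In the real experiment, the posterior probability of $A_e=1$ is $qD_eZ_e/(1-qD_e+qD_eZ_e)$. So the Kullback–Leibler divergence from the ideal experiment to the real one is $O(q^2\beta^2)$ per comparison and $O(q^3)$ per crossing. By the chain rule, the total is $O(q^2\beta^2N)=O(M^{-2/5})$, uniformly in $D$. We may thus work in the ideal experiment.

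**Comparing the priors.** At each crossing, toss a coin with heads probability $qZ_e\le3q$. On heads, *consult* $D_e$ and announce it. On tails, announce $0$. Only consultations depend on $D$.

Let $T=\lfloor L^2/100\rfloor$. Stop at consultation $T+1$, or at the first consultation that closes an undirected cycle, counting double edges as cycles. The expected number of consultations is at most $Cq\beta^2N$. For small $c_0$, the first kind of stop therefore has probability at most $0.05$. The second kind requires heads on one of at most $4T^2$ pairs of previously consulted vertices. Its probability is at most $12T^2q\le0.06$.

Consider the intermediate prior $D'_{ab}=\mathbf 1\{\lambda_b\equiv\lambda_a+1\pmod L\}$. Its posterior is invariant under a cyclic shift of the labels in any one component of the consulted forest. Before the stop, the labels of each newly consulted pair are therefore uniform on $[L]^2$. The answers are thus independent $\operatorname{Bernoulli}(1/L)$ variables, exactly as under the alternative prior.

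These answers differ from those under the null prior only if a consulted pair has labels $(L,1)$. That has probability at most $T/L^2\le0.01$. The total variation distance between the two laws of the data is at most $0.12+o(1)$. Since $M^{26/5}\asymp\epsilon^{-52/25}$, the result follows. □

## F Proof of Theorem 5

A *measurement* of a pair at accuracy $u\le1$ returns its probability to within $u$. We assign it *cost* $u^{-2}$.

A procedure with a cost budget $B\ge2$ implements a measurement by averaging $\lceil u^{-2}\log(200B)\rceil$ comparisons. It uses $O(B\log B)$ comparisons in total. By Hoeffding's inequality, with probability at least $0.99$ it coincides with the procedure in which each average is clipped to within $u$ of the truth. This holds for every $P$. We analyze the clipped procedure, so measurements are always accurate.

Set $c_1=1/(400\kappa)$, and let $I$ be the convex hull of $\{\rho\ge c_1\}$. Draw two *anchor* items from $\mu$. Call them *good* if their scores lie in $I$, at distance at least $c_1$ from its endpoints and from each other. This fails with probability at most $2(c_1+2\kappa c_1)+2\kappa c_1\le0.02$.

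One measurement of constant cost orders good anchors as $x_-,x_+$ with $f(x_-)<f(x_+)$. Define

$$f^*(x)\triangleq\frac{f(x)-f(x_-)}{f(x_+)-f(x_-)}.$$

**Lemma 11 (Estimating one score).** *Suppose $(\mu,P)\in\mathcal R_\kappa$ and the anchors are good. There is a procedure that, given $x$ and $h\in(0,1]$, returns a multiple of $h$ within $h$ of $f^*(x)$. Its expected cost is at most*

$$Ch^{-2}\log^3(2/h)\,\big(1+1/\rho(f(x))\big).$$

*Proof.* Let $I_x$ be the convex hull of $I\cup\{f(x)\}$. By Assumption 2, $\rho\ge\rho_x\triangleq\min\{c_1,\rho(f(x))\}/\kappa$ on $I_x$.

**Finding a midpoint.** Let $v$ be a small power of two. Suppose items $a,b$ have midpoint score $t_*=(f(a)+f(b))/2\in I_x$. The function $\Psi(z)=P(a,z)-P(z,b)$ satisfies

$$\frac2\kappa|f(z)-t_*|\le|\Psi(z)|\le2\kappa|f(z)-t_*|.$$

Draw $z\sim\mu$. For $u=1,1/2,\dots,v$, estimate $\Psi(z)$ to within $u$, and discard $z$ if the estimate exceeds $2u$ in absolute value. Repeat until an item survives, and call it $\operatorname{Mid}(a,b)$. Its score is within $3\kappa v/2$ of $t_*$.

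A candidate reaches stage $u<1$ only if $|\Psi(z)|\le6u$, which has probability $O(u)$. Its expected cost is therefore $O(1/v)$. It survives whenever $|f(z)-t_*|\le v/(2\kappa)$, which has probability at least $\rho_xv/(2\kappa)$. By Wald's identity, the expected cost of $\operatorname{Mid}$ is $O(1/(\rho_xv^2))$.

**Finding a score.** Let $R=\lceil\log_2(4/c_1)\rceil$ and $D=R+\lceil\log_2(4/h)\rceil$. Set $z=\operatorname{Mid}(x_-,x_+)$, $x_0=x$, and $x_{i+1}=\operatorname{Mid}(x_i,z)$ for $i<R$.

The *nominal score* of a constructed item is the value that $f^*$ would take if all midpoints were exact. The nominal score of $x_R$ is $\frac12+2^{-R}(f^*(x)-\frac12)\in[\frac14,\frac34]$.

Locate $x_R$ by $D$ steps of binary search starting from $x_-,x_+$. At each step, construct the midpoint of the current two items, measure it against $x_R$ at accuracy $v$, and keep the indicated half.

Each midpoint adds $O(v)$ to the largest existing error, so all scores are within $O(Dv)$ of their nominal values. A decision can be wrong only when the two scores compared differ by $O(v)$. The search thus locates the nominal score of $x_R$ to within $2^{-D}+O(Dv)$, and hence $f^*(x)$ to within $h/4+O(Dv)$. Take $v$ to be a sufficiently small constant multiple of $h/D$, and round the answer.

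Every nominal midpoint lies either in $[0,1]$, or between $[0,1]$ and $f^*(x)$ at distance at least $1/2$ from $f^*(x)$. Since $I$ extends beyond both anchors, all actual targets lie in $I_x$, as required. There are $O(D)$ calls, with total expected cost $O(D^3h^{-2}/\rho_x)$. □

*Proof of Theorem 5.* We have $\mathbb E[1/\rho(f(X))]\le1$. Given good anchors, applying Lemma 11 to all $n$ items has expected cost $O(nh^{-2}\log^3(1/h))$. Set the budget to twenty times this bound. The total failure probability is at most $0.02+0.05+0.01$. □

## G Proof of Theorem 6

*Proof.* Let $J$ be the least integer with $52\kappa h_J\le\epsilon/2$. Use the cost budget $B=\lceil C_2J^6\epsilon^{-2}\rceil$, where $C_2$ is chosen below. Draw and order the anchors once.

So that the procedure of Lemma 11 is defined for every $P$, we clip its output to $[-A,A]$, where $A=\lceil1/c_1\rceil+1$. We also let it return $0$ if its cost would exceed $B$.

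**Nested scores.** For an item $x$, let $\tilde f_j(x)$, $0\le j\le J$, be independent outputs of that procedure at accuracies $h_j$. Put $f_0=\tilde f_0$, and let $f_j(x)$ be the projection of $\tilde f_j(x)$ onto $[f_{j-1}(x)-3h_j,\,f_{j-1}(x)+3h_j]$.

For a random pair, with independent runs at its two items, put $\Delta_j=f_j(Y)-f_j(X)$. For every $P$,

$$\Delta_j\in h_j\mathbb Z\cap[-2A,2A],\qquad|\Delta_j-\Delta_i|\le6h_i\quad(i\le j).\tag{6}$$

A *record* at level $j$ is the pair $(T,V)$ obtained from a fresh random pair of items. Here $T=|\Delta_j|$, and $V$ is a measurement at accuracy $h_j$ of $P(X,Y)$ if $\Delta_j\ge0$, and of $P(Y,X)$ otherwise.

**An implicit link.** Define a random link $G_j$ from $B$ independent records. Start with $G_j(0)=1/2$ and process the records in order. If a record's $T$ has no value yet, assign it the value closest to $V$ that keeps the assignment nondecreasing, $\kappa$-Lipschitz, and at most $1$. Finally, interpolate linearly, extend by a constant, and reflect. For every $P$, the result is a $\kappa$-Lipschitz link.

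The test never builds $G_j$ in full. To find the value assigned at a point $t$, it keeps only the nearest assigned points on either side of $t$. Call the open interval between them the *gap*, with right endpoint $2A+1$ if there is no assigned point on the right. Records outside the gap cannot affect the value at $t$.

For each record, the test computes $\Delta_0,\Delta_1,\dots$ in turn. It abandons the record as soon as $|\Delta_i|$ is more than $6h_i$ from the gap, which is valid by (6). It stops when $t$ is assigned.

**The test.** A *trial* at level $j$ draws a record $(T,V)$ and evaluates a fresh copy of $G_j$ at $T$. It *fails* if $T$ is never assigned or if $|G_j(T)-V|>6\kappa h_j$.

For each $j\in[J]$, run $m_j=\lceil C_1Jh_j^2/\epsilon^2\rceil$ trials. Reject if any trial fails or if the total cost would exceed $B$.

**Type II error.** Fix the anchors. On one probability space, take a random pair with all its nested scores and measurements, together with independent links $G_1,\dots,G_J$. Let $E_j$ be the event that the resulting trial at level $j$ fails. Outside $E_j$, (6) gives

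$$|G_j(\Delta_J)-P(X,Y)|\le13\kappa h_j.$$

Set $F_0\equiv1/2$. Let $F_j$ be the pointwise median of $G_j$, $F_{j-1}-39\kappa h_j$, and $F_{j-1}+39\kappa h_j$. Each $F_j$ is a link and is independent of the random pair and its scores.

If none of $E_1,\dots,E_j$ occurs, induction gives $F_j(\Delta_J)=G_j(\Delta_J)$. Since $|F_J-F_j|\le39\kappa h_j$, we then have $|F_J(\Delta_J)-P(X,Y)|\le52\kappa h_j$. Lemma 9, applied conditionally on $F_J$, yields

$$\operatorname{dist}(P)^2\le(52\kappa)^2\Big(h_J^2+4\sum_{j=1}^Jh_j^2\,\mathbb P(E_j)\Big).$$

Under $H_1(\epsilon)$, some $j$ must have $\mathbb P(E_j)\ge c\epsilon^2/(Jh_j^2)$. For large $C_1$, the test rejects with probability at least $0.9$.

**Type I error: accuracy.** Assume $H_0$ and good anchors. We may ignore the truncation of individual calls, provided we bound the probability that the total cost exceeds $B$. Then $|\tilde f_j-f^*|\le h_j$, so $f_j=\tilde f_j$.

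Let $F^*$ be the link on the scale of $f^*$, extended to be $\kappa$-Lipschitz on $\mathbb R$. Every record satisfies $|V-F^*(T)|\le\eta\triangleq3\kappa h_j$.

Suppose all values assigned so far are within $\eta$ of $F^*$. The permitted interval at a new point $T$ then has lower endpoint at most $F^*(T)+\eta$ and upper endpoint at least $F^*(T)-\eta$. The new value is therefore also within $\eta$ of $F^*$. By induction, no trial finds a discrepancy above $2\eta=6\kappa h_j$.

**Type I error: cost.** Put $\omega=1+1/\rho(f(X))+1/\rho(f(Y))$. Given the items, computing $\Delta_i$ has expected cost $O(J^3h_i^{-2}\omega)$. Since $\rho\le\kappa$ and $\mathbb E[1/\rho(f(X))]\le1$, every interval $H$ satisfies

$$\mathbb E\big[\omega\,\mathbf 1\{|f^*(Y)-f^*(X)|\in H\}\big]\le C|H|.$$

For $i\ge1$, the test computes $\Delta_i$ only if $|f^*(Y)-f^*(X)|$ is within $16h_i$ of the gap. If the gap has length $\gamma$, the expected cost of the next record is therefore at most

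$$CJ^3\sum_{i\le j}h_i^{-2}(\gamma+h_i)\le CJ^3\big(\gamma h_j^{-2}+h_j^{-1}\big).\tag{7}$$

Let $\gamma_n$ be the length of the gap after $n$ records, taken to be zero once $T$ is assigned. The query point $T$ is exchangeable with the first $n$ record points. Among these $n+1$ points, the gaps around those that occur only once have total length at most $2(2A+1)$. Hence $\mathbb E\gamma_n\le C/(n+1)$.

Let $\tau$ be the number of records needed to hit $T$ in an unlimited stream. Conditional on $T=t$, its mean is $1/\mathbb P(T=t)$. Thus $\mathbb E\tau$ is at most the number of possible values of $T$, which is $O(1/h_j)$.

Summing (7) over at most $B$ records, a trial at level $j$ has expected cost $O(J^3h_j^{-2}\log B)$. All trials together have expected cost $O(J^5\epsilon^{-2}\log B)$. The probability that some query point is never assigned is at most $\sum_jCm_j/(h_jB)=O(J\epsilon^{-2}/B)$.

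For large $C_2$, Markov's inequality bounds the probability of rejection by $0.1$. Including bad anchors and inaccurate measurements, the risk is below $1/2$. The number of comparisons is $O(B\log B)=O(\epsilon^{-2}\log^7(1/\epsilon))$. □

## H Proof of Proposition 7

*Proof.* Let $h=1/\lfloor1/(102\epsilon)\rfloor$, and let $\phi(u)$ be the distance from $u$ to the nearest integer. Take $\mu$ uniform on $[0,1]\times[S]$, where $S$ is an even integer that may be chosen arbitrarily large. For $x=(t,m)$ and $y=(t',m')$, set

$$P(x,y)=\frac12+\frac{t'-t}4+\operatorname{sgn}(t'-t)\,\frac h8\,\sigma(x,y)\,\phi\Big(\frac{t'-t}h\Big).$$

Under the null prior, $\sigma(x,y)$ is an independent uniform sign for each *bin* $\lceil|t'-t|/h\rceil$. This gives a model with $f(t,m)=t$ and a continuous link with slopes in $\{1/8,3/8\}$, so it belongs to $\mathcal R_\kappa$. Under the alternative prior, $\sigma(x,y)$ is an independent uniform sign for each unordered pair $\{m,m'\}$.

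**Separation.** Match the labels in $[S]$ into pairs $m,m^*$, and write $x^*=(t,m^*)$. With probability tending to one as $S\to\infty$, the following holds for every $m$. Each of the patterns $(+,-)$ and $(-,+)$ of $(\sigma(x,y),\sigma(x^*,y))$ occurs for at least $S/5$ labels $m'$.

Also, $\phi((t'-t)/h)\ge1/4$ for half of all $t'$. Hence $P(x,y)-P(x^*,y)$ is at least $h/16$ on a set of $y$ of measure at least $1/10$, and at most $-h/16$ on another such set.

For any CGT kernel $Q$, the difference $Q(x,y)-Q(x^*,y)$ does not change sign as $y$ varies. On one of the two sets, the errors of $Q$ at $(x,y)$ and $(x^*,y)$ therefore have absolute values summing to at least $h/16$. Integrating over $x$ and $y$ gives

$$2\operatorname{dist}(P)^2\ge\frac1{10}\cdot\frac12\Big(\frac h{16}\Big)^2,$$

so $\operatorname{dist}(P)\ge h/102\ge\epsilon$.

**Adaptive designs.** Fix one such alternative. It is uniformly within $h/16$ of the regular kernel $1/2+(t'-t)/4$. By the chain rule, the Kullback–Leibler divergence between the two laws of the data is $O(Nh^2)$. Pinsker's inequality gives $N\ge c\epsilon^{-2}$.

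**Fixed designs.** Condition on the items, whose labels are distinct with probability tending to one as $S\to\infty$. Suppose edge $e$ is compared $k_e$ times. Let $L_e^\pm$ be the laws of its outcomes under the two signs, and write $L_e^\pm=(1\pm W_e)\bar L_e$, where $\bar L_e$ is their average. Then $W_e$ has mean zero under $\bar L_e$, and

$$v_e\triangleq\mathbb E_{\bar L_e}W_e^2\le\int\Big(\sqrt{dL_e^+}-\sqrt{dL_e^-}\Big)^2\le Ck_eh^2.$$

Under the alternative prior, the outcomes have law $\prod_e\bar L_e$. Relative to this law, the null prior has likelihood ratio

$$\prod_{\text{bins }b}\ \sum_{U\subseteq b,\ |U|\text{ even}}\ \prod_{e\in U}W_e,$$

where a bin is identified with the set of edges in it. The monomials are orthogonal, and every even set is a disjoint union of pairs. Hence

$$1+\chi^2\le e^{\Gamma},\qquad\Gamma\triangleq\sum_{\{e,e'\}\text{ in the same bin}}v_ev_{e'}.$$

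Of any two distinct edges, one has an endpoint outside the other. They therefore fall in the same bin with probability at most $2h$, and $\mathbb E\Gamma\le CN^2h^5$.

If $N\le ch^{-5/2}$ with $c$ small, then $\Gamma\le0.01$ with probability at least $0.9$. The total variation distance is then at most $0.1+\frac12\sqrt{e^{0.01}-1}+o(1)<1/4$, which completes the proof. □
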